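# Approximating the Maximum Density by the Value of One Minimum Cut

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $V=\{1,\dots,n\}$, let $E$ be the set of all pairs of vertices, and let $w\ge 0$ assign weights to $E$. Write $w(Y)$ for the total weight of the edges inside $Y\subseteq V$. The maximum density is
$$D(w)=\max_{Y\ne\emptyset} w(Y)/|Y|.$$
Goldberg [7] computes $D$ by repeated minimum cut computations. The capacities of his network are affine functions of $w$ and of a guess for $D$, and the guess is revised after each computation. Charikar [3] showed that one linear program of size $O(n^2)$, with objective $w$, computes $D$ without a guess. In this paper we ask how well a network can do without one.

A *cut formulation* consists of a fixed $s$–$t$ network and an affine function $\ell(w)$. Each capacity is either infinite or an affine function of $w$ that is nonnegative on $[0,1]^E$. The coefficients may be arbitrary reals. The *size* of the formulation is its number of nodes and arcs, and its *value* is
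$$F(w)=\ell(w)-(\text{capacity of a minimum cut}).$$
It has *ratio* $\alpha$ if $D/\alpha\le F\le D$ on $[0,1]^E$.

We show that the best ratio attainable in polynomial size is $n^{1/3}$, up to logarithmic factors. Ratio $3n^{1/3}$ is attained by copies of Goldberg's network together with one path. Conversely, every cut formulation of size at most $N$, where $N\ge n$, has ratio
$$\Omega\!\left(n^{1/3}/\log^5 N\right).$$
In particular, an exact cut formulation has size $2^{\Omega(n^{1/15})}$. The bound generalizes to answers that are arbitrary functions of the minimum cut capacity. For inner approximations of Charikar's polytope by images of order polytopes, the same proof gives the tight exponent $1/2$.

These bounds are unconditional, but they concern weighted graphs and the value of one fixed network. They are not bounds on running time, and they do not cover algorithms that inspect the cut or work in several rounds.

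Picard and Queyranne [13] used up to $n$ cuts, and Goldberg reduced this to $O(\log n)$ for unweighted graphs. Parametric algorithms [6, 9] meet the time bound of a single flow computation, but they still change the guess as they run. Lower bounds for general linear programs, such as [2], cannot answer our question, because Charikar's program is small. The closest earlier results separate linear programs from other restricted models: uncapacitated flows (Fiorini and Pashkovich [5]) and tropical circuits (Hertrich and Stargalla [8]; see [10] for approximation). They treat other problems and do not cover minimum cuts in arbitrary networks. We know of no earlier superpolynomial bound for cut formulations of $D$, even exact ones.

The proof works as follows. We plant a random clique in a light background and record which cuts are optimal. From these cuts we assemble new ones that have almost the same expected value on a random graph of very small density. The formulation must therefore underestimate the clique or overestimate the sparse graph. Three ingredients are adapted from elsewhere: matching of low-degree correlations (pseudo-calibration [1]), random centers at all scales [4], and level-$d$ inequalities for global functions [11]. We prove the versions that we need.

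## 2. Network Construction

Let $W=w(V)$ and $\varphi(x)=\max_{Y\subseteq V}(w(Y)-x|Y|)$. For a guess $x\ge0$, Goldberg's network has arcs of capacity $w_{uv}$ in both directions between $u$ and $v$. It also has arcs $(s,u)$ of capacity $W$ and arcs $(u,t)$ of capacity $W+2x-\sum_v w_{uv}$. The cut with source side $Y\cup\{s\}$ has capacity $nW-2(w(Y)-x|Y|)$.

Thus $\varphi(x)$ has a cut formulation whenever $x$ is a nonnegative multiple of $W$. A path with capacities $W-w_e$, $e\in E$, formulates $\max_e w_e$. Nonnegative combinations of values are obtained by placing scaled networks in parallel.

**THEOREM 1** There is a cut formulation of size $O(n^2\log n)$ and ratio $3n^{1/3}$.

**PROOF** Put $x_i=W/2^i$ for $1\le i\le\lceil\log_2n\rceil+1$, and let
$$F_1=\sum_i2^{-i}\varphi(x_i),\qquad F_2=\max_e w_e,\qquad F_3=W/n.$$
Assume $w\neq0$. The $i$th term of $F_1$ is at most $x_i$, and it vanishes if $x_i\ge D$. So $F_1\le2D$. Also $F_2\le2D$ and $F_3\le D$.

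Let a densest set have $m$ vertices. Since $W/n\le D\le W/2$, some $x_i$ lies in $(D/4,D/2]$. Its term gives $F_1\ge mD^2/(8W)$. Moreover $F_2\ge2D/m$, so $F_1F_2F_3\ge D^3/(4n)$. By the inequality of arithmetic and geometric means, $F=(F_1+F_2+F_3)/5$ lies between $\frac35(4n)^{-1/3}D$ and $D$. ∎

## 3. Cuts and Monotone Functions

A *lattice formulation* has a ground set of at most $N$ elements, including $s$ and $t$, and a vector $a_i\in\mathbb R^E$ for each element $i$. It also has a family $\mathcal L$ of sets that is closed under union and intersection, and whose members contain $s$ but not $t$. Its value is
$$F(w)=\max_{Z\in\mathcal L}\sum_{i\in Z}a_i\cdot w .$$
It has ratio $\alpha$ if $D/\alpha\le F\le D$ for all $w\ge0$.

A cut formulation of size at most $N$ gives a lattice formulation with the same ratio, by the usual passage between cuts and closures [12]. Take the nodes and the finite arcs as elements. Call $Z$ *closed* if $s\in Z$, $t\notin Z$, no infinite arc leaves $Z$, and each arc in $Z$ has both ends in $Z$. Since capacities are nonnegative, the value of the cut formulation is the maximum over closed $Z$ of
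$$\ell(w)-\sum_{\text{finite }e=(i,j)}\mathrm{cap}_e(w)\,\big([i\in Z]-[e\in Z]\big).$$
Charging $\ell$ to $s$, we can write this as $\sum_{i\in Z}(b_i+a_i\cdot w)$. The maximum at $w=0$ is zero. The closed sets attaining it form a family $\mathcal L$ closed under union and intersection. For $w\ge0$ and small $\varepsilon>0$, the maximum at $\varepsilon w$ is attained in $\mathcal L$. Dividing by $\varepsilon$ proves the claim.

From now on we fix a lattice formulation of ratio $\alpha$, with $N\ge n$, and put $L=100\ln N$. We assume that $n$ is large and $L\le n$, since otherwise our lower bounds are trivial. All implied constants are absolute.

Let $16\le k\le\sqrt n$ and $p=k/n$. Let $S\subseteq V$ contain each vertex independently with probability $p$. Write $\mu$ for its distribution and $S_u$ for the indicator of $u\in S$. We identify events with their indicator functions.

In Section 7 we will choose weights $w^S$ for each $S$. Let $Z^S\in\mathcal L$ be optimal for $w^S$. For an event $\mathcal E$, put
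$$\chi_i=\{S\in\mathcal E: i\in Z^S\},\qquad \mathcal C=\{\chi_i\}_i.$$
Start with $\mathcal E$ equal to the whole space. While some $\chi_i\setminus\chi_j$ is nonempty and has measure less than $1/(2N^2)$, delete it from $\mathcal E$. Each pair $(i,j)$ causes at most one deletion. In the end $\mu(\mathcal E)\ge1/2$, and every nonempty difference has measure at least $1/(2N^2)$.

Notice that $\chi_t=\emptyset$ and $\chi_s=\mathcal E$. Call $g:\mathcal C\to\mathbb R$ *monotone* if $g(\emptyset)=0$ and $g(\chi)\le g(\chi')$ whenever $\chi\subseteq\chi'$.

**LEMMA 1** If $g$ is monotone, then $\sum_i g(\chi_i)a_i$ is a nonnegative combination, of total weight $g(\mathcal E)$, of the vectors $\sum_{i\in Z}a_i$ with $Z\in\mathcal L$. Hence, for every $w\ge0$,
$$\sum_i g(\chi_i)\,a_i\cdot w\le g(\mathcal E)D(w).$$

**PROOF** For $0\le x<g(\mathcal E)$, let $Z_x=\{i:g(\chi_i)>x\}$. For $i\in Z_x$, the set $\bigcap_{S\in\chi_i}Z^S$ belongs to $\mathcal L$. It equals $\{j:\chi_i\subseteq\chi_j\}$, so it contains $i$ and lies in $Z_x$. Taking the union over $i$ gives $Z_x\in\mathcal L$. Now integrate over $x$. ∎

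## 4. Probability Estimates

We write "w.h.p." for "except with probability $O(N^{-90})$". We use Bernstein's inequality in the form given by Pinelis [14, Theorem 3.4]. Let $\xi_i$ be independent mean-zero vectors in a Euclidean space, with $|\xi_i|\le a$ and $\sum\mathbb E|\xi_i|^2\le b^2$. Then $\Pr(|\sum\xi_i|\ge x)\le2\exp(-x^2/(2b^2+2ax/3))$. So, except with probability $2N^{-100}$,
$$\Big|\sum\xi_i\Big|\le2(b\sqrt L+aL).\tag{1}$$
In particular, a sum of independent variables in $[0,a]$ is at most twice its mean plus $3aL$. Each w.h.p. assertion below uses (1) only $O(N^2)$ times.

For a function $f$ of $S$, put $f_u=\mathbb E[f\mid u\in S]$ and $f_{uv}=\mathbb E[f\mid u,v\in S]$, and define
$$d_u(f)=f_u-\mathbb Ef,\qquad q_{uv}(f)=f_{uv}-f_u-f_v+\mathbb Ef.$$
Then $\mathbb E[f(S_u-p)]=p\,d_u$ and $\mathbb E[f(S_u-p)(S_v-p)]=p^2q_{uv}$.

In the next two lemmas, $0\le f\le1$ and $A\ge\max(\mathbb Ef,N^{-10})$. A vertex $v$ is *heavy* if $f_v>2A$, and *light* otherwise.

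**LEMMA 2** We have $\sum_vp\min(d_v^2,A|d_v|)=O(LA^2)$. Moreover:

(a) There are $O(L/p)$ heavy vertices, and the sum of $pf_v$ over them is $O(LA)$. Hence $\sum_{v\in Y}pf_v=O(A(p|Y|+L))$ for every $Y\subseteq V$.

(b) If $A'\ge A$, the sum of $p\,d_v^2$ over the vertices with $f_v\le2A'$ is $O(LAA')$.

(c) If $\theta_v\in[0,1]$ are fixed and $\tau_v$ are independent Bernoulli variables of mean $p$, then w.h.p. $\sum_v(\tau_v-p)\theta_vd_v\ge-O(LA)$.

**PROOF** Note that $d_v\ge-A$. Let $z_v=\min(d_v,A)$. The sum to be bounded is
$$M=\sum pz_vd_v=\mathbb E\Big[f\sum z_v(S_v-p)\Big],$$
and $\sum pz_v^2\le M$. By (1), $M\le2A(\sqrt{LM}+LA)+2nAN^{-100}$. So $M=O(LA^2)$.

Heavy vertices have $d_v>A$ and $f_v\le2d_v$, which gives (a). The vertices in (b) have $|d_v|\le2A'$, which gives (b). For (c), apply (1) to the part $z_v$ of $d_v$. The remainder $d_v-z_v$ is nonnegative, so it contributes at least $-\sum p(d_v-z_v)\ge-M/A$. ∎

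We also use Lemma 2 *conditioned on $u$*. In that case $f_u$ and $f_{uv}$ take the places of $\mathbb Ef$ and $f_v$.

Our matrices are indexed by ordered pairs of distinct vertices. A matrix $z$ is *$a$-small* if
$$|z_{uv}|\le a,\qquad\sum_vpz_{uv}^2\le La^2\ \text{ for all }u,\qquad\sum_{u,v}p^2z_{uv}^2\le L^2a^2 .$$
A matrix is *$a$-tame* if it is the sum of an $a$-small matrix and a matrix $y\ge0$ with
$$\sum_vpy_{uv}\le La\ \text{ for all }u,\qquad\sum_{u,v}p^2y_{uv}\le L^2a .$$
Both properties survive setting entries to zero, and the parameters add when matrices are added. A set $\Gamma$ of ordered pairs is *sparse* if each $v$ is the second member of $O(L/p)$ of its pairs.

**LEMMA 3** (a) Restricted to pairs of light vertices, $q(f)$ is $O(A)$-tame. Restricted further to pairs with $f_{uv}\le4A$, it is $O(A)$-small.

(b) Let $\Gamma$ be sparse, with all second members light. The matrix with entry $d_v$ at each $(u,v)\in\Gamma$, and zero elsewhere, is $O(A)$-small. So is its transpose.

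**PROOF** Part (b) follows from sparsity, the bound $|d_v|\le2A$, and Lemma 2(b).

For (a), consider only light vertices, so that $q_{uv}\ge-4A$. Let $z=\min(q,5A)$ and $y=q-z$. Then $y_{uv}=0$ when $f_{uv}\le4A$. With $x=f_{uv}-f_u$, we have
$$|z_{uv}|\le\min(|x|,5A)+|d_v|,\qquad y_{uv}\le\max(x-4A,0).$$
Lemma 2, used both directly and conditioned on $u$, gives the required row bounds for $z$ and $y$. It remains to prove that $M=O(L^2A^2)$, where
$$M=\sum p^2z_{uv}q_{uv}=\sum p^2z_{uv}^2+5A\sum p^2y_{uv}.$$

Split the light vertices into $V'$ and $V''$ so that $V'\times V''$ carries at least $M/4$. Then $M/4\le\mathbb E[fQ]$, where
$$Q=\sum_{u\in V'}(S_u-p)Q_u,\qquad Q_u=\sum_{v\in V''}(S_v-p)z_{uv}.$$
By (1), w.h.p. every $|Q_u|$ is $O(LA)$. The vectors $(\sqrt p\,z_{uv})_{u\in V'}$ have length $O(\sqrt LA)$, because $z$ is symmetric. So (1) also gives
$$\Big(\sum pQ_u^2\Big)^{1/2}=O(\sqrt{LM}+L^{3/2}A).$$
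Now fix $S\cap V''$ and apply (1) once more. W.h.p. $|Q|=O(L\sqrt M+L^2A)$, and $|Q|\le5An^2$ always. Therefore $M=O(AL\sqrt M+L^2A^2)$, which is the required bound. ∎

Let $\sigma_u$ and $\tau_{uv}$, for vertices and ordered pairs, be new independent Bernoulli variables of mean $p$. Put
$$R(z)=\sum_{u,v}\sigma_u(\tau_{uv}-p)z_{uv}.$$
If $z$ is $a$-small, then w.h.p. $\sum_u\sigma_u\sum_vpz_{uv}^2\le5L^2a^2$, and we can apply (1) with $\sigma$ fixed. The nonnegative part of an $a$-tame matrix contributes at least $-\sum_u\sigma_u\sum_vpy_{uv}$, which is w.h.p. at least $-5L^2a$. Thus, w.h.p.,
$$|R(z)|=O(L^2a)\ \text{ if $z$ is $a$-small},\qquad R(z)\ge-O(L^2a)\ \text{ if $z$ is $a$-tame}.\tag{2}$$

Our graph of small density is a random union of stars. Its weights are
$$H_{uv}=\sigma_u\tau_{uv}+\sigma_v\tau_{vu}.$$
We have $D(H)\le\max_v\sum_u\sigma_u\tau_{uv}$. Since $np^2\le1$, this is $O(L)$ w.h.p. By independence, for any matrix $z$ and vector $x$,
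$$\mathbb E\Big[H_{uv}\Big(R(z)+\sum_{i\in V}(\sigma_i-p)x_i\Big)\Big]=p^2(1-p)(z_{uv}+z_{vu}+x_u+x_v).\tag{3}$$

## 5. Construction of a Monotone Function

We want a random monotone function that correlates with $H$ as the events of $\mathcal C$ correlate with the clique on $S$. Let $B=C_1L^3$, where $C_1$ is a large constant. We begin with
$$h_0(\chi)=B\sum_u(\sigma_u-p)d_u(\chi)+\tfrac12R(q(\chi)).$$
This function need not be monotone. Its first term provides a reserve at the centers of the stars, but its second term can drop because of a heavy leaf. We repair it by moving the contribution of an edge to its heavy end, which does not affect (3). To do so we must predict which end will be heavy as $\chi$ grows.

**Predictions.** Let $J=\lceil\log_2(2N^2)\rceil$, $\varepsilon_j=2^{-j}$ and $A_j=3L\varepsilon_j$. For $\chi\in\mathcal C$ and $1\le j\le J$, define two distributions on $c\in\mathcal C$:
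$$\pi_j^+(\chi;c)=\exp\frac{\Psi_j^+(\chi)-\mu(c)-k\mu(\chi\setminus c)}{\varepsilon_j},\qquad
\pi_j^-(\chi;c)=\exp\frac{\mu(c)-k\mu(c\setminus\chi)-\Psi_j^-(\chi)}{\varepsilon_j}.$$
Here $\Psi_j^\pm(\chi)$ are the normalizing constants. A *prediction* for $\chi$ is a sequence $\mathbf c=(c_j^+,c_j^-)_{j\le J}$ drawn independently from these distributions.

Relative to the choice $c=\chi$, the weights of $c_j^+$ and $c_j^-$ are $\exp(-x/\varepsilon_j)$, where $x$ is, respectively,
$$\mu(c_j^+\setminus\chi)+(k-1)\mu(\chi\setminus c_j^+)\quad\text{or}\quad\mu(\chi\setminus c_j^-)+(k-1)\mu(c_j^-\setminus\chi).\tag{4}$$
It follows that $|\Psi_j^\pm(\chi)-\mu(\chi)|\le\varepsilon_j\ln N$. It also follows that w.h.p. both quantities in (4) are at most $L\varepsilon_j$ for all $j$. We then call $\mathbf c$ *typical* for $\chi$.

Let $\chi\subseteq\chi'$ and $f=\chi'\setminus\chi$. Write $\Delta$ for the increment of a function from $\chi$ to $\chi'$. The definitions give $0\le\Delta\Psi_j^\pm\le k\mu(f)$, and
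$$\frac{\pi_j^+(\chi';c)}{\pi_j^+(\chi;c)}=\exp\frac{\Delta\Psi_j^+-k\mu(f\setminus c)}{\varepsilon_j},\qquad
\frac{\pi_j^-(\chi;c)}{\pi_j^-(\chi';c)}=\exp\frac{\Delta\Psi_j^--k\mu(f\cap c)}{\varepsilon_j}.$$
Each ratio is at most $\exp(\Delta\Psi_j^\pm/\varepsilon_j)$. So predictions $\mathbf c$ for $\chi$ and $\mathbf c'$ for $\chi'$ can be coupled with
$$\Pr(c_j^\pm\ne c_j'^{\,\pm})\le\Delta\Psi_j^\pm/\varepsilon_j.\tag{5}$$
Since relative entropy is nonnegative, the same two identities give
$$\mathbb E\,\mu(f\setminus c_j'^{\,+})\le\Delta\Psi_j^+/k,\qquad\mathbb E\,\mu(f\cap c_j^-)\le\Delta\Psi_j^-/k.\tag{6}$$

**Orientations.** Given any sequence $\mathbf c$, let $I_0$ be the whole space, $V_0=V$ and $E_0=E$. Define
$$\begin{aligned}
I_j&=I_{j-1}\cap(c_j^+\setminus c_j^-),\\
V_j&=\{u\in V_{j-1}:(I_j)_u\le2A_j\},\\
E_j&=\{uv\in E_{j-1}:u,v\in V_j,\ (I_j)_{uv}\le4A_j\}.
\end{aligned}$$
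Orient each edge of $E_{j-1}\setminus E_j$ as a pair $(u,v)$, with $u\notin V_j$ whenever this is possible. Break ties by a fixed rule. Let $\Gamma_j$ be the resulting set of pairs.

If $\mu(I_j)\le A_j$, then $\Gamma_j$ is sparse. Indeed, let $(u,v)\in\Gamma_j$. Either $(I_j)_u>2A_j$, or else $(I_j)_v\le2A_j$ and $(I_j)_{uv}>4A_j$. Lemma 2(a), conditioned on $v$ in the second case, leaves $O(L/p)$ choices of $u$.

For a function $f$, let $\Gamma_j[f]$ be the antisymmetric matrix with entry $\frac12q_{uv}(f)+d_v(f)$ at each $(u,v)\in\Gamma_j$, and zero on all other edges. For $(u,v)\in\Gamma_j$,
$$\tfrac12q(f)+\Gamma_j[f]\ \text{ has entry }f_{uv}-f_u\text{ at }(u,v)\text{ and entry }-d_v(f)\text{ at }(v,u).\tag{7}$$

**Corrections.** Let $U_j=(\chi-c_j^+)(I_{j-1}-I_j)$. This function records the error of the prediction. Put $\lambda_v^j=\frac12d_v(U_j)$ for $v\in V_j$, and $\lambda^j_v=0$ otherwise. Let $\Lambda^j$ be the matrix with $\Lambda^j_{uv}=\lambda_v^j$. Define
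$$h_j(\chi,\mathbf c)=R\big(\Gamma_j[\chi I_{j-1}]+\Lambda^j\big)-\sum_u(\sigma_u-p)\lambda_u^j,\qquad
h(\chi)=h_0(\chi)+\sum_{j=1}^J\mathbb E_{\mathbf c}\,h_j(\chi,\mathbf c),$$
where the expectation is over a prediction for $\chi$. Notice that $h_j$ uses only the first $j$ levels of $\mathbf c$. By (3), $\mathbb E[H_{uv}h_j]=0$ for $j\ge1$. Therefore
$$\mathbb E[H_{uv}h(\chi)]=p^2(1-p)\big(q_{uv}(\chi)+Bd_u(\chi)+Bd_v(\chi)\big).\tag{8}$$

Say that $\mathbf c$ *fits $\chi$ at level $j$* if $\mu(I_i)\le A_i$ for all $i\le j$, and both $\mu(\chi\setminus c_j^+)$ and $\mu(c_j^-\setminus\chi)$ are at most $A_j/k$. A typical prediction fits at every level.

**LEMMA 4** If $\mathbf c$ fits $\chi$ at level $j$, then w.h.p. $|h_j(\chi,\mathbf c)|=O(L^3\varepsilon_j)$.

**PROOF** The edges of $\Gamma_j$ lie in $E_{j-1}$. So Lemma 3, with $A=A_{j-1}$, shows that $\Gamma_j[\chi I_{j-1}]$ is $O(A_j)$-small.

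The positive and negative parts of $U_j$ are events inside $I_{j-1}$. They are contained in $\chi\setminus c_j^+$ and $c_j^-\setminus\chi$, respectively. Hence $|\lambda_v^j|=O(A_j)$. Lemma 2(b), with $A=A_j/k$ and $A'=A_{j-1}$, gives $\sum_vp(\lambda_v^j)^2=O(LA_j^2/k)$. Since $np=k$, the matrix $\Lambda^j$ is $O(A_j)$-small. Now apply (2) to the first term of $h_j$ and (1) to the second. ∎

## 6. The Increments

For a second large constant $C_2$, let
$$\Psi=C_2L^3\Big(L\mu+\sum_j(\Psi_j^++\Psi_j^-)\Big),$$
shifted by a constant so that $\Psi(\emptyset)=0$. Then $\Psi$ is monotone and $\Psi(\mathcal E)=O(L^4)$. Also $C_3L^4k\mu-\Psi$ is monotone, for a constant $C_3$ depending only on $C_2$. We show that $h+\Psi$ is very nearly monotone. Write $x_-=\max(-x,0)$.

**LEMMA 5** There are absolute constants $C_1,C_2$ such that $\mathbb E(\Delta h+\Delta\Psi)_-=O(N^{-86})$ for all $\chi\subsetneq\chi'$ in $\mathcal C$.

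**PROOF** Let $f=\chi'\setminus\chi$ and $\delta=\mu(f)\ge1/(2N^2)$. Let $r\ge1$ be least with $\varepsilon_r\le\delta$. Then $r\le J$ and $\delta\le2\varepsilon_r$. With the coupling (5), $\Delta h$ is the average over $(\mathbf c,\mathbf c')$ of
$$\Xi=h_0(\chi')-h_0(\chi)+\sum_{j=1}^J\big(h_j(\chi',\mathbf c')-h_j(\chi,\mathbf c)\big).$$
Fix typical $\mathbf c$ and $\mathbf c'$. The estimates in Steps 1–4 hold w.h.p. over $\sigma$ and $\tau$.

*Step 1: passing to one prediction.* By Lemma 4, the levels $j>r$ contribute $O(L^3\delta)$ in absolute value.

Let $\mathbf c^\circ=(c_j'^{\,+},c_j^-)_j$. This sequence fits both $\chi$ and $\chi'$ at every level $j\le r$. Indeed, $\mu(c_j'^{\,+}\setminus c_j^-)\le2L\varepsilon_j+\delta\le A_j$, and the other conditions follow from $\chi\subseteq\chi'$.

Replace $\mathbf c$ and $\mathbf c'$ by $\mathbf c^\circ$ at the levels $j\le r$. Nothing changes before the first level at which $\mathbf c$ and $\mathbf c'$ differ. By Lemma 4, the total change is therefore $O(L^3\kappa)$, where $\kappa$ is the sum of $\varepsilon_j$ over the levels at which they differ.

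From now on $I_j,V_j,E_j,\Gamma_j$ refer to $\mathbf c^\circ$. Split $f$ into the events
$$f^i=f\cap(I_{i-1}\setminus I_i)\quad(1\le i\le r),\qquad f^*=f\cap I_r,$$
and let $\delta_i=\mu(f^i)$. The increment of $U_i$ is $f^i$. The increment of $\chi I_{j-1}$ is $f^*+\sum_{i\ge j}f^i$. By linearity, what remains of $\Xi$ is
$$\sum_u(\sigma_u-p)\Big(Bd_u(f)-\tfrac12\sum_{i\le r}[u\in V_i]\,d_u(f^i)\Big)+\sum_{i\le r}R(M^i)+R(M^*),\tag{9}$$
where
$$M^i_{uv}=\tfrac12q_{uv}(f^i)+\sum_{j\le i}\Gamma_j[f^i]_{uv}+\tfrac12[v\in V_i]\,d_v(f^i),\qquad
M^*=\tfrac12q(f^*)+\sum_{j\le r}\Gamma_j[f^*].$$
Let $T=\{u:f_u>2\delta\}$ and $X=\sum_{u\in T}\sigma_uf_u$. By Lemma 2(a), $|T|=O(L/p)$ and $\sum_{u\in T}pf_u=O(L\delta)$.

*Step 2: the first sum in (9).* For each of the functions $f$ and $f^i$, the corresponding sum of $(\sigma_u-p)d_u$ over vertices outside $T$ is $O(L\delta)$ in absolute value. This follows from Lemma 2(b) and (1). For $u\in T$ we have $f_u/2\le d_u(f)\le f_u$ and $|d_u(f^i)|\le f_u$. Since $r=O(L)$, the first sum in (9) is at least
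$$(B/2-O(L))X-O(BL\delta+L^2\delta).$$

*Step 3: the unpredicted parts $f^i$.* If $uv\in E_i$, then $M^i_{uv}=\frac12(f^i_{uv}-f^i_u)$. On all other edges, (7) applies. So in every case
$$M^i_{uv}=\theta_{uv}(f^i_{uv}-f^i_u)+\theta'_{uv}d_v(f^i)-\theta''_{uv}d_u(f^i).$$
Here $\theta,\theta'\in[0,1]$, and $\theta''_{uv}$ is the indicator of $(v,u)\in\Gamma_1\cup\dots\cup\Gamma_i$. Each row of $\theta''$ has $O(L^2/p)$ ones.

Let $b_u=f^i_u+\delta_i+\delta/k$. Apply Lemma 2(c) with $A=b_u$ to the first two terms, conditioned on $u$ for the first. Apply (1) to the third. For all $u$ we obtain
$$\sum_v(\tau_{uv}-p)M^i_{uv}\ge-O(L^2b_u).$$
Lemma 2(a), with $A=\delta_i+\delta/k$, gives $\sum pb_u=O(k\delta_i+L\delta)$. The terms $f_u^i$ with $u\in T$ contribute at most $X$ to $\sum\sigma_ub_u$. Without these terms, every $b_u$ is at most $4\delta$. Hence $\sum\sigma_ub_u\le X+O(k\delta_i+L\delta)$. Summing over $i$,
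$$\sum_iR(M^i)\ge-O\Big(L^3X+L^2k\sum_i\delta_i+L^4\delta\Big).$$

*Step 4: the predicted part $f^*$.* On $E_r$, the matrix $M^*$ is $\frac12q(f^*)$. As $f^*\subseteq I_r$, this part is $O(A_r)$-small by Lemma 3(a). It contributes at least $-O(L^3\delta)$.

Now fix $j\le r$ and consider the entries (7) on the edges of $\Gamma_j$. A row $u\in T$ contributes at least $-O(L\sigma_uf_u)$. To see this, apply Lemma 2(c), conditioned on $u$ with $A=f_u$, to its entries $f^*_{uv}-f^*_u$. Apply (1) to its $O(L/p)$ entries $-d_u(f^*)$.

We claim that the rows $u\notin T$ form an $O(\delta)$-tame matrix. Vertices outside $T$ are light for $f^*$ with $A=\delta$. There are three kinds of entries.

* The entries $-d_u(f^*)$ with $(v,u)\in\Gamma_j$ form an $O(\delta)$-small matrix, by Lemma 3(b).
* For $(u,v)\in\Gamma_j$ with $v\notin T$, the entry is $q_{uv}(f^*)+d_v(f^*)$. These form an $O(\delta)$-tame matrix, by Lemma 3.
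* For $(u,v)\in\Gamma_j$ with $v\in T$, the entry is $f^*_{uv}-f^*_u$. There are $O(L/p)$ such entries in a row and $O(L^2/p^2)$ in all. So the terms $-f^*_u$ form an $O(\delta)$-small matrix.

It remains to treat the nonnegative terms $f^*_{uv}$ of the third kind. Lemma 2(a), conditioned on $u$, gives $\sum_{v\in T}pf^*_{uv}=O(L\delta)$. Conditioned on $v\in T$, it gives $\sum_{u:(u,v)\in\Gamma_j}pf^*_{uv}=O(Lf_v)$. So the total of $p^2f^*_{uv}$ is $O(L\sum_{v\in T}pf_v)=O(L^2\delta)$. This proves the claim.

Applying (2) and summing over $j$, we get
$$R(M^*)\ge-O(L^2X+L^3\delta).$$

*Step 5: averaging.* Choose $C_1$ so that the total coefficient of $X$ in Steps 2–4 is nonnegative. Then, w.h.p. over $\mathbf c,\mathbf c',\sigma,\tau$ together,
$$\Xi\ge-O\Big(L^4\delta+L^3\kappa+L^2k\sum_i\delta_i\Big).\tag{10}$$
We have $\sum_i\delta_i\le\sum_j\big(\mu(f\setminus c_j'^{\,+})+\mu(f\cap c_j^-)\big)$. By (5) and (6), both $\kappa$ and $k\sum_i\delta_i$ have mean at most $\sum_j(\Delta\Psi_j^++\Delta\Psi_j^-)$. So for large $C_2$, the loss in (10) has mean at most $\Delta\Psi$.

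Finally, $|\Xi|=O(N^4)$ always. Averaging over $\mathbf c,\mathbf c'$ and using the convexity of $x_-$ completes the proof. ∎

Let $\zeta$ be the maximum of $(\Delta h+\Delta\Psi)_-/\mu(\chi'\setminus\chi)$ over all pairs $\chi\subsetneq\chi'$. Then $\zeta=O(N^6)$ and $\mathbb E\zeta=O(N^{-82})$. The function
$$g=h-h(\emptyset)+\Psi+\zeta\mu$$
is monotone for *every* outcome of $\sigma$ and $\tau$.

Since $h$ has mean zero, $\mathbb Eg(\mathcal E)=O(L^4)$. We always have $0\le g(\mathcal E)=O(N^6)$ and $D(H)\le n$, and w.h.p. $D(H)=O(L)$. Therefore
$$\mathbb E[g(\mathcal E)D(H)]=O(L^5).\tag{11}$$

## 7. The Lower Bound

**THEOREM 2** Let $N\ge n$. Every cut formulation of size at most $N$, and every lattice formulation on at most $N$ elements, has ratio $\Omega(n^{1/3}/\log^5N)$.

**PROOF** By Section 3 it suffices to treat lattice formulations. Let $\beta=2C_3L^4kp^2$, and choose
$$w^S_{uv}=(1-p)\big(S_uS_v+(B-1)p(S_u+S_v)\big)+\beta .$$
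The constants are absolute, so this choice does not depend on $\mathcal C$. For $\chi\in\mathcal C$,
$$\mathbb E[\chi\,w^S_{uv}]=p^2(1-p)\big(\chi_{uv}+(B-1)(\chi_u+\chi_v)\big)+\beta\mu(\chi),$$
where the subscripts denote conditional means. Comparing this with (8), we obtain the following identity in $\mathbb R^E$:
$$\mathbb E[\chi\,w^S]=\mathbb E[g(\chi)H]+\big(\beta\mu(\chi)-2p^2\Psi(\chi)\big)\mathbf 1+\mu(\chi)\rho .\tag{12}$$
Here $\rho_e=(2B-1)p^2(1-p)-\mathbb E[\zeta H_e]$, so $0\le\rho_e\le2Bp^2$.

The functions $g$, $\beta\mu-2p^2\Psi$ and $\mu$ are monotone. Put $\chi=\chi_i$ in (12), take the inner product with $a_i$, and sum over the elements $i$. Lemma 1 and (11) give
$$\mathbb E\big[\mathcal E\cdot F(w^S)\big]\le O(L^5)+\beta n+2Bp^2n=O(L^5+L^4k^3/n).$$

On the other hand, Chebyshev's inequality gives $|S|\ge k/2$ with probability at least $3/4$. In that case $D(w^S)=\Omega(k)$. Since $\mu(\mathcal E)\ge1/2$, the left side is $\Omega(k/\alpha)$. Take $k=n^{1/3}$. ∎

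## 8. Generalization to arbitrary functions of the cut value

So far the answer has been affine in the minimum cut capacity $\gamma(w)$. Applying some other function to $\gamma(w)$ does not help.

**THEOREM 3** Consider a network of size at most $N$, where $N\ge n$, with capacities as in Section 1 and finite $\gamma$. Suppose that some $\psi:\mathbb R\to\mathbb R$ satisfies $D/\alpha\le\psi\circ\gamma\le D$ on $[0,1]^E$. Then $\alpha=\Omega(n^{1/3}/\log^5N)$.

**PROOF** Apply the construction of Section 3 with $\ell=\gamma(0)$. It gives a lattice formulation $F$ with $\gamma(\varepsilon w)=\gamma(0)-\varepsilon F(w)$ for each $w\ge0$ and all small $\varepsilon>0$. So $F(w)=F(w')$ implies $D(w)\le\alpha D(w')$.

In particular, $F$ does not vanish on nonzero $w\ge0$, and by continuity it has constant sign there. By homogeneity, $|F|/D$ varies by a factor of at most $\alpha$.

If $F>0$, a multiple of $F$ has ratio $\alpha$, and Theorem 2 applies. If $F<0$, then $|F|$ is concave and homogeneous, hence superadditive. Each unit vector has density $1/2$, and their sum has density $(n-1)/2$. So $\alpha\ge n/2$. ∎

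## 9. Generalization to order polytopes

Charikar's linear program projects onto the polytope
$$P=\{y\ge0:\ y\cdot w\le D(w)\text{ for all }w\ge0\}.$$
The *order polytope* of a finite poset is the convex hull of the indicator vectors of its up-sets. In a lattice formulation the vectors $\sum_{i\in Z}a_i$ may have negative coordinates, and Theorem 1 exploits this. If they must lie in $P$, the exponent changes.

**THEOREM 4** Let $Q$ be an affine image of the order polytope of a poset with at most $N$ elements, where $N\ge n$. If $P/\alpha\subseteq Q\subseteq P$, then $\alpha=\Omega(\sqrt n/\log^5N)$. The value $\alpha=\sqrt n$ is attained with fewer than $n^2$ elements.

**PROOF** Add an element $s$ carrying the constant term of the affine map, and an element $t$. This gives a lattice formulation of ratio $\alpha$ in which all the vectors $\sum_{i\in Z}a_i$ are nonnegative. Repeat the proof of Theorem 2 with $\beta=0$.

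By Lemma 1, $\sum_i\Psi(\chi_i)a_i\ge0$. So the middle term of (12) now makes a nonpositive contribution. We obtain $k/\alpha=O(L^5+L^3k^2/n)$. Take $k=\sqrt n$.

For the upper bound, let
$$Q=\Big[0,\frac1{2n}\Big]^E+\Big\{y\ge0:\sum_ey_e\le\frac14\Big\}.$$
This is an image of the order polytope of an antichain together with a chain, each with $|E|$ elements. For $w\ge0$, the maximum of $y\cdot w$ over $Q$ is $W/(2n)+\max_ew_e/4$. This is at most $D$. It is at least $D/\sqrt n$, because $D^2\le W\max_ew_e/2$. Both $P$ and $Q$ are closed downward in the nonnegative orthant, so the inclusions follow. ∎

## 10. Conclusion

We have shown that the guess in Goldberg's reduction cannot be removed by redesigning the network. With affine capacities and polynomial size, the value of one minimum cut approximates the weighted maximum density within $n^{1/3+o(1)}$ and no better.

The restriction to one round is essential. Suppose that the values $\varphi(x_i)$ of Section 2 may be used as capacities in a second network. Parallel paths of two arcs then give the minimum cut $\sum_i\min(x_i,\varphi(x_i))$, which lies between $D/4$ and $2D$.

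The least size of an exact cut formulation remains open. It is $2^{\Omega(n^{1/15})}$ by Theorem 2. It is $O(2^n)$, using a path with an arc of capacity $W-w(Y)/|Y|$ for each nonempty $Y$.
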